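\documentclass{elsarticle}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Coverage Guarantees for Conservative Fusion with Arbitrary Priors and Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Distributed Data Fusion, Opinion Pools, Minimum Volume Sets, Coverage
\end{keyword}

\begin{abstract}
A fused probability density function (PDF) is often used to select the smallest region that contains the state with a stated probability $\alpha$. Lubold and Taylor proved that the regions produced by power mean fusion are conservative once $\alpha$ exceeds a threshold $\alpha'$. The threshold is uncontrolled, and their result needs full support and normalizable likelihoods. We prove a guarantee that holds at every level $\alpha$, for arbitrary common information and arbitrary likelihoods, in every dimension. For the linear pool, and for every power mean of order $0<q\le1$, the region misses the state with probability at most $K(1-\alpha)$. The probability is over the state and the data, and $K$ depends only on the fusion rule. For $1<q<\infty$ we lose a further factor of order $\log\log(1/(1-\alpha))$. For every other order, including the log-linear pool, the worst-case miss probability does not even tend to zero as $\alpha\to1$. We also extend the original fixed-data result to likelihoods that cannot be normalized, and we give a widened rule that is weakly conservative almost surely, with $\alpha'=0$ except with a prescribed probability.
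\end{abstract}
\end{frontmatter}

\section{Introduction}
Sensors in a network often share information without knowing how much they share. Multiplying their PDFs would count that information several times, so the PDFs are averaged instead, in the hope that the average does not understate the uncertainty. Two examples show what a user needs from such an average.

\begin{example}\normalfont
A rescue team receives a fused PDF for the position of a missing boat and searches the smallest area to which it assigns probability $0.99$. It does not help the team to know that the PDF is conservative above some unknown level. The team needs a bound on the chance that the boat is outside this particular area.
\end{example}

\begin{example}\normalfont
A target is known to be inside a harbor. It is observed by a bearing sensor, a binary proximity detector, and a radar subject to clutter. None of the three likelihoods is integrable over the plane, and none of the three posteriors has full support. A useful guarantee should still apply.
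\end{example}

These examples lead to two questions about a fusion rule.

\textbf{Question \#1:} For given data, are the high-probability regions of the fused PDF conservative when the likelihoods cannot be normalized or the support is restricted?

\textbf{Question \#2:} For a given level $\alpha$, can the probability that the fused region misses the state be bounded without knowing anything about the common information or the likelihoods?

Our main result answers Question \#2 for every rule in the power mean family.

\subsection{Prior guarantees for fusion rules}
Covariance intersection \cite{JU} is conservative in terms of second moments. For general PDFs, definitions based on entropy were proposed in \cite{AS,BJA}; see \cite{KEDH} for a survey of PDF fusion. The closest work to ours is that of Lubold and Taylor \cite{LT}, who define \emph{weakly conservative} PDFs through minimum volume (MV) sets. Their Propositions 4--6 show that the linear pool, the log-linear pool and the power means of \cite{TB} are weakly conservative with respect to (w.r.t.) optimal Bayesian fusion. They assume full support and normalizable likelihoods, and their proofs use that the likelihoods vanish at infinity. The conclusion concerns only levels above a threshold $\alpha'$, which can be arbitrarily near $1$. They list as open problems the removal of the two assumptions and the design of rules with a guaranteed $\alpha'$.

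Other guarantees for pools do not concern MV sets. Gneiting and Ranjan \cite{GR} show that a linear pool of distinct calibrated forecasts on the line is overdispersed. Razafindralambo et al.\ \cite{RSPGM} show that the log-density of a normalized power mean always dominates the average input log-density exactly when the order is in $[0,1]$. Twice an average of p-values is a p-value \cite{Ru,Me,VW}, and Cella \cite{Ce} uses such results to fuse possibility contours. Averaging p-values would answer Question \#2 for the linear pool if the states were ranked in a fixed order. An MV set, however, ranks them by the fused PDF, which depends on the data of all the sensors.

The criterion in Question \#2 is known as expected coverage in simulation-based inference. Hermans et al.\ \cite{He} observed empirically that it improves when approximations of a single posterior are averaged. We know of no earlier bound on the coverage of the MV sets of pooled posteriors that is uniform over priors and likelihoods.

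\subsection{Contributions}
Let $\Delta_q(\alpha)$ be the worst-case probability that the level-$\alpha$ MV set of the power mean of order $q$ misses the state. Theorems \ref{t:main} and \ref{t:neg} give the bounds in Table \ref{tab}. In particular,
\[
\lim_{\alpha\to1}\Delta_q(\alpha)=0\quad\text{if and only if}\quad 0<q<\infty,
\]
and for $0<q\le 1$ the order of $\Delta_q(\alpha)$ is exactly $1-\alpha$. The negative results hold even under the assumptions of \cite{LT}, so they separate rules that weak conservativeness treats alike.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Order & Lower bound & Upper bound\\\hline\hline
$-\infty\le q\le0$ (minimum to log-linear) & $1$ & $1$\\\hline
$0<q\le1$ (includes linear) & $1-\alpha$ & $K(1-\alpha)$\\\hline
$1<q<\infty$ & $1-\alpha$ & $K(1-\alpha)\log\log\frac{16}{1-\alpha}$\\\hline
$q=\infty$ (maximum) & $1/4$ & $1$
\end{tabular}
\caption{Bounds on $\Delta_q(\alpha)$ for all $\alpha\in(0,1)$. The constant $K$ depends only on $q$, the number of sensors and their weights.}
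\label{tab}
\end{table}

These bounds average over the data and carry a constant factor. Examples \ref{ex:const} and \ref{ex:nopath} show that neither feature can be removed. We also prove two results about weak conservativeness itself. Proposition \ref{p:path} addresses Question \#1 and contains the fusion results of \cite{LT}. Proposition \ref{p:wide} gives a rule with a guaranteed $\alpha'$.

Section \ref{s:def} defines our criteria, and Section \ref{s:comp} treats fixed data. Section \ref{s:cov} proves the coverage bounds, and Section \ref{s:conc} concludes. The counterexamples are in the Appendix.

\subsection{Notation}
We write $\lambda$ for Lebesgue measure on $\mathbb{R}^m$, and $P$ for the measure with PDF $p$. We use the fusion setting of \cite{LT} and condition throughout on the data common to the sensors. The state $X\in\mathbb{R}^m$ then has a PDF $p_C$, unknown to the fusion rule. The private data $Z_1,\dots,Z_n$, with $n\ge2$, are conditionally independent given $X$. They have jointly measurable densities $p(z_i|x)$ w.r.t.\ $\sigma$-finite measures. We call any such specification a \emph{model}.

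Let $Q_i$ be the marginal law of $Z_i$, and put
\[
L_i(x)=\frac{p(z_i|x)}{\int p(z_i|y)p_C(y)\,dy},\qquad p_i=p_CL_i,\qquad p_t\propto p_C\prod_{i=1}^nL_i .
\]
The $p_i$ are the inputs and $p_t$ is the optimal fusion. We suppress their dependence on the data. After setting $p_C=0$ on a null set, we have $\int L_i(x)\,dQ_i=1$ at every point of $\Omega=\{p_C>0\}$. The symbols $\Pr$ and $\E$ refer to the joint law of the state and the private data. Given $Z_i$, the remaining variables have the law
\begin{equation}\label{e:law}
\prod_{l\ne i}L_l(x)\ dP_i(x)\prod_{l\ne i}dQ_l .
\end{equation}

Fix positive weights $\omega_i$ with sum $1$. The power mean rule of order $q$ returns
\[
p_f=\frac{1}{\eta_f}\mathcal M_q(p_1,\dots,p_n),\qquad \mathcal M_q(a)=\Big(\sum_i\omega_ia_i^q\Big)^{1/q},
\]
where $\eta_f\le n$ is the normalizing constant. At $q=0,-\infty,\infty$ the mean is $\prod a_i^{\omega_i}$, $\min a_i$ and $\max a_i$. For $q\le0$ it is zero when some $a_i$ is zero. The linear pool is $q=1$ and the log-linear pool is $q=0$.

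\section{Definitions of Conservativeness and Coverage}\label{s:def}
We first recall MV sets and weak conservativeness, and then define the quantity in Question \#2.

\subsection{Minimum Volume Sets}
An MV set $M_p(\alpha)$, for $0<\alpha<1$, has the least volume among sets of $P$-mass at least $\alpha$. Up to null sets, these are the sets $M$ with
\[
P(M)=\alpha\qquad\text{and}\qquad p(x)\le p(y)\ \text{ for all }x\notin M,\ y\in M
\]
(see \cite{Ga}), and we always take them in this form. Such a set lies in $\{p>0\}$, and no set of equal or smaller volume has greater $P$-mass. We abbreviate $M_{p_f}$ to $M_f$, and similarly for other subscripts.

\subsection{Weakly Conservative PDFs}
\begin{definition}[\cite{LT}]
A PDF $p_f$ is \emph{weakly conservative} w.r.t.\ $p_t$ if its support contains that of $p_t$ and there is an $\alpha'<1$ such that, for every $\alpha\ge\alpha'$, we have $P_f(M_t(\alpha))\le\alpha$, and some MV set of $p_f$ satisfies
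\begin{equation}\label{e:wc}
P_t(M_f(\alpha))\ge\alpha .
\end{equation}
At $\alpha=1$ the MV sets are the supports.
\end{definition}

Only the last of these requirements has to be checked.

\begin{proposition}\label{p:red}
If \eqref{e:wc} holds for all $\alpha\in(0,1)$ with $\alpha\ge\alpha'$, where $\alpha'<1$, then $p_f$ is weakly conservative w.r.t.\ $p_t$ with threshold $\alpha'$.
\end{proposition}
\begin{proof}
Inequality \eqref{e:wc} gives $\lambda(M_t(\alpha))\le\lambda(M_f(\alpha))$, and hence $P_f(M_t(\alpha))\le\alpha$. Letting $\alpha\to1$ in \eqref{e:wc} gives $P_t\{p_f>0\}=1$. This proves the inclusion of the supports and the case $\alpha=1$.
\end{proof}

\subsection{Worst-Case Miss Probability}
\begin{definition}
For fixed $m$, $n$ and weights, the \emph{worst-case miss probability} of the rule of order $q$ is
\[
\Delta_q(\alpha)=\sup\ \Pr\big(X\notin M_f(\alpha)\big)=\sup\ \big(1-\E\,P_t(M_f(\alpha))\big).
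\]
The supremum is over all models and all jointly measurable choices of the MV set as a function of the data.
\end{definition}

Thus $\Delta_q$ measures the average of the left side of \eqref{e:wc}. Uninformative sensors give $p_f=p_t$, so $\Delta_q(\alpha)\ge1-\alpha$. The inequality can be strict for the linear pool.

\begin{example}\label{ex:const}\normalfont
Let $n=2$, $q=1$, $\omega_1=\omega_2$, and $1-\alpha=3\beta/2$ with $\beta<1/2$. Let $p_C$ be constant on each of three cells, with masses $\beta,\beta,1-2\beta$ and heights in the ratio $1:4:16$. Sensor 2 is uninformative. Sensor 1 reports $1$ on the first cell, $2$ on the second, and either value with equal probability on the third. After report $1$, the MV set omits the first cell, which has $P_t$-mass $2\beta$. After report $2$, it omits the first cell and two thirds of the second, with total $P_t$-mass $4\beta/3$. The miss probability is $\frac{10}{9}(1-\alpha)$.
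\end{example}

The next example shows the idea behind our upper bound in the simplest case.

\begin{example}\label{ex:flat}\normalfont
Let $n=2$, $q=1$, $\omega_1\ge1/2$, and let $p_C$ be uniform on $\Omega$. Then the miss probability is at most $\beta=(1-\alpha)/\omega_1\le2(1-\alpha)$, whatever the likelihoods.

To see this, assume $\beta<1$ and let $R=\Omega\setminus M_f(\alpha)$, so that $P_1(R)\le\beta$. Let $N=\Omega\setminus M_1(1-\beta)$, which depends only on $z_1$. If $x\in R\setminus N$ and $y\in N\setminus R$, then $p_1(y)\le p_1(x)$ and $p_f(y)\ge p_f(x)$. Hence $L_2(y)\ge L_2(x)$. Since $P_1(R\setminus N)\le P_1(N\setminus R)$, we get $\int_RL_2\,dP_1\le\int_NL_2\,dP_1$. Integrating against $Q_2$ gives $\Pr(X\in R\mid Z_1)\le P_1(N)=\beta$.
\end{example}

\section{Comparison with the Previous Guarantee}\label{s:comp}
In this section the data are fixed. We extend the result of \cite{LT} by their method of comparing $p_f$ and $p_t$ in the tails, and then show that some hypothesis must remain. Let $L_{(1)}(x)\le\dots\le L_{(n)}(x)$ be the values $L_i(x)$ in increasing order.

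\begin{proposition}\label{p:path}
Let $-\infty\le q\le\infty$, and suppose that $P_f\{p_f<s\}>0$ for every $s>0$. Suppose also that one of the following holds as $p_f(x)\to0$ through points with $p_t(x)>0$:
\begin{itemize}
\item[(a)] all $L_i(x)$ stay bounded and $L_{(2)}(x)\to0$;
\item[(b)] $q\ge0$, all $L_i(x)$ stay bounded and $L_{(1)}(x)\to0$;
\item[(c)] $L_i(x)\to\inf_\Omega L_i>0$ for every $i$.
\end{itemize}
Then $p_f$ is weakly conservative w.r.t.\ $p_t$.
\end{proposition}
\begin{proof}
Where $p_t>0$ we have $p_t/p_f=H(L_1,\dots,L_n)$, with $H(a)=b\prod_ia_i/\mathcal M_q(a)$ for a constant $b>0$. In case (a), this ratio is at most $b\prod_{k\ge2}L_{(k)}\to0$. In case (b), $\mathcal M_q\ge\mathcal M_0$, so the ratio is at most $b\prod_iL_i^{1-\omega_i}\to0$.

For case (c), note that $\mathcal M_q(a)/a_i=\mathcal M_q(a/a_i)$ is nonincreasing in $a_i$. Thus $H$ is nondecreasing in each coordinate, and it is continuous. The ratio therefore tends to $H_*=H(\inf L_1,\dots,\inf L_n)$ and is at least $H_*$ throughout $\Omega$. Both PDFs have mass one, so either $H_*<1$, or $p_t=p_f$ almost everywhere and there is nothing to prove.

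In each remaining case there is an $s>0$ with $p_t\le p_f$ on $\{p_f<s\}$. If $1-\alpha<P_f\{p_f<s\}$, the complement of $M_f(\alpha)$ lies in that set. This gives \eqref{e:wc}, and Proposition \ref{p:red} applies.
\end{proof}

The first hypothesis holds whenever $\{p_f>0\}$ has infinite volume. It also allows bounded supports on which $p_f$ decays to zero at the boundary. In the proofs in \cite{LT}, $p_f$ is bounded below on bounded sets and every $L_i$ vanishes at infinity. That is an instance of case (a), whose proof also allows zero weights. For a positive continuous $p_C$, case (b) covers linear Gaussian sensors that observe the whole state only jointly. Case (c) covers Gaussian likelihoods with a constant clutter term added.

\begin{example}\label{ex:nopath}\normalfont
Let $p_C(x)=e^{-x}$ for $x>0$, and let each sensor report a detection with probability $g(x)=1-e^{-x}/2$. Suppose all sensors report a detection. Then every power mean returns $p_f\propto e^{-x}g(x)$, which is strictly decreasing, while $p_t/p_f\propto g^{n-1}$ is strictly increasing. Hence \eqref{e:wc} fails at \emph{every} $\alpha\in(0,1)$.
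\end{example}

No power mean is therefore weakly conservative for all models and all data, and we turn to Question \#2.

\section{Coverage of Fusion Rules}\label{s:cov}
Example \ref{ex:flat} compares a missed state with reference states chosen before the second sensor reports. In Section \ref{ss:prop} we extend this comparison to many sensors and to non-uniform $p_C$. Dominating a likelihood by a mixture of likelihoods is a familiar device in universal coding \cite{Sh}; the work here is in choosing the reference states. Section \ref{ss:main} proves the main theorem, Section \ref{ss:neg} treats the remaining orders, and Section \ref{ss:wide} returns to the threshold $\alpha'$.

\subsection{Useful Properties of the Missed Region}\label{ss:prop}
Fix a model, $0<q<\infty$ and $\alpha\in(0,1)$. We write $a\lesssim b$ if $a\le Kb$ for some $K$ depending only on $n$, $q$ and the weights. Through the end of Section \ref{ss:main}, all points and sets of states lie in $\Omega$. Put
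\[
\kappa=(\min_i\omega_i)^{-1/q},\quad f_i=\kappa\,\omega_i^{1/q}p_i,\quad F=\Big(\sum_if_i^q\Big)^{1/q},\quad \eps=n\kappa(1-\alpha).
\]
Then $p_i\le f_i\le\kappa p_i$ and $F=\kappa\eta_fp_f$. Almost surely $f_i(X)>0$ for all $i$. Let $R=\Omega\setminus M_f(\alpha)$, and let $B=\{X\in R\}$ be the event of a miss. Since $q>0$, the set $R$ is defined even for reports that cannot occur together. For all reports it satisfies
\begin{equation}\label{e:R}
P_i(R)\le\eps\ \text{ for all }i,\qquad F(x)\le F(y)\ \text{ for all }x\in R,\ y\notin R .
\end{equation}

For a given sensor $i$, the \emph{lowest part} of a set $G$ for a function $g$ is defined as follows. If $P_i(G)\le2\eps$, it is $G$. Otherwise it is a subset $N$ with $P_i(N)=2\eps$ and $g(y)\le g(x)$ for all $y\in N$ and $x\in G\setminus N$. We break ties by the first coordinate, which makes $N$ jointly measurable in any parameters. If $N\ne G$, then $P_i(N\setminus R)\ge\eps$.

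We begin with sets on which $p_C$ is nearly constant.

\begin{proposition}\label{p:oct}
Let $G=\{\rho\le p_C\le2\rho\}$ with $\rho>0$, and let $i\in J\subseteq\{1,\dots,n\}$. For all fixed reports $(z_l)_{l\in J}$,
\[
\int\!\!\int_{R\cap G}\ \prod_{l\notin J}L_l(x)\,dP_i(x)\prod_{l\notin J}dQ_l\ \lesssim\ \eps .
\]
\end{proposition}
\begin{proof}
We prove the bound $c_k\eps$ by induction on $k=n-|J|$. By \eqref{e:R} we can take $c_0=1$. For $k\ge1$, let $N$ be the lowest part of $G$ for $g=\sum_{l\in J}f_l^q$. It depends only on the fixed reports, so the points $x\in N$ contribute at most $P_i(N)\le2\eps$.

Suppose $x\in(R\cap G)\setminus N$, so that $P_i(N\setminus R)\ge\eps$. Every $y\in N\setminus R$ has $g(y)\le g(x)$ and $F(y)\ge F(x)$. Hence $f_j(y)\ge f_j(x)$ for some $j\notin J$. Since $x,y\in G$, this gives $L_j(x)\le2L_j(y)$. Averaging over $y$,
\[
\prod_{l\notin J}L_l(x)\le\frac2\eps\sum_{j\notin J}\Big(\int_NL_j\,dP_i\Big)\prod_{l\notin J\cup\{j\}}L_l(x).
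\]
In the $j$th term, fix $z_j$ and apply the induction hypothesis to $J\cup\{j\}$. Then use $\iint_NL_j\,dP_i\,dQ_j\le2\eps$. This shows that we can take $c_k=2+4kc_{k-1}$.
\end{proof}

The next proposition lets us exchange the true state for a reference state at which $p_C$ is no larger.

\begin{proposition}\label{p:ex}
Let $i\ne j$, and let $\phi(y)\ge0$ depend on the data only through $(Z_i,Z_j)$. Put
\[
T_{ij}\phi=\phi(X)+\frac1\eps\int_{\{y:\,p_C(y)\le p_C(X)\}}\frac{f_j(y)}{f_j(X)}\,\phi(y)\,dP_i(y).
\]
Then $\E[\ind_BT_{ij}\phi\mid Z_i]\lesssim\E[\phi(X)\mid Z_i]$.
\end{proposition}
\begin{proof}
Only the integral term needs a bound. Where $f_j(x)>0$,
\[
L_j(x)\frac{f_j(y)}{f_j(x)}=L_j(y)\frac{p_C(y)}{p_C(x)} .
\]
By \eqref{e:law} and Tonelli's theorem, that term contributes at most
\[
\frac1\eps\iint \phi(y)L_j(y)\,V(y,z_i,z_j)\,dP_i(y)\,dQ_j,
\]
where
\[
V=\int\!\!\int_{R\cap\{p_C\ge p_C(y)\}}\frac{p_C(y)}{p_C(x)}\prod_{l\ne i,j}L_l(x)\,dP_i(x)\prod_{l\ne i,j}dQ_l .
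\]
Apply Proposition \ref{p:oct} with $J=\{i,j\}$ and $\rho=2^rp_C(y)$ for $r=0,1,\dots$. It gives $V\lesssim\sum_r2^{-r}\eps=2\eps$. Finally, $\iint\phi L_j\,dP_i\,dQ_j=\E[\phi(X)\mid Z_i]$.
\end{proof}

For each sensor, define the random numbers and the random interval
\[
v_i=\Big(\sum_{j\ne i}f_j(X)^q\Big)^{1/q},\qquad h_i=\Big(f_i(X)^q+\tfrac12v_i^q\Big)^{1/q},\qquad I_i=[f_i(X),h_i].
\]
Note that $2^{-1/q}F(X)\le h_i\le F(X)$. We write $|I_i|$ for the length of $I_i$.

\begin{proposition}\label{p:slab}
If $u\ge0$ is a function of $Z_i$, then $\Pr(B,\ u\in I_i\mid Z_i)\lesssim\eps$.
\end{proposition}
\begin{proof}
Let $N_u$ be the lowest part of $\{f_i\le u\}$ for the function $p_C$. It depends only on $u$ and $Z_i$. Put $c=(2n)^{-1/q}$ and
\[
Y_j=\{y:\ p_C(y)\le p_C(X),\ f_j(y)\ge cf_j(X)\}.
\]
Suppose that $B$ occurs, $u\in I_i$ and $X\notin N_u$. Since $f_i(X)\le u$, we have $P_i(N_u\setminus R)\ge\eps$, and every $y\in N_u\setminus R$ has $p_C(y)\le p_C(X)$. Such a $y$ also satisfies
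\[
\sum_{j\ne i}f_j(y)^q=F(y)^q-f_i(y)^q\ge F(X)^q-h_i^q=\tfrac12v_i^q ,
\]
so it lies in $Y_j$ for some $j\ne i$. We have shown that
\begin{equation}\label{e:key}
1\le\ind_{N_u}(X)+\frac1\eps\sum_{j\ne i}P_i(N_u\cap Y_j)\qquad\text{on }B\cap\{u\in I_i\}.
\end{equation}
The right side is at most $c^{-1}\sum_{j\ne i}T_{ij}\ind_{N_u}$. Proposition \ref{p:ex} and $P_i(N_u)\le2\eps$ finish the proof.
\end{proof}

\subsection{Proving Coverage for Finite Positive Orders}\label{ss:main}
Proposition \ref{p:slab} controls the misses at one height $u$. Adding it over all relevant heights would lose a factor $\log(1/\eps)$. To avoid this loss we show that a report which permits misses at a large height contributes little at much smaller heights.

\begin{proposition}\label{p:class}
Let $A\ge2^{1/q}$ and $\Lambda>1$ be constants. Let $B'\subseteq B$ be an event on which
\begin{itemize}
\item[(i)] $|I_i|\ge v_i/A$ for every $i$, and
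\item[(ii)] $h_i\ge\Lambda f_i(X)$ for all but at most one $i$.
\end{itemize}
Then $\Pr(B')\lesssim(1+\log A/\log\Lambda)\,\eps$.
\end{proposition}
\begin{proof}
\emph{Step 1: a top height for each report.} We define a number $\tau_i$ and a set $D_i$, both functions of $Z_i$. If $\Pr(B'\mid Z_i)\le\eps$, put $\tau_i=0$ and $D_i=\varnothing$. Otherwise let $\tau_i$ be the largest $t>0$ with $\Pr(B',f_i(X)\ge t\mid Z_i)\ge\eps$, and put
\[
D_i=\big\{y:\ \Pr\big(y\in R\ \big|\ Z_i,\ B',\ f_i(X)\ge\tau_i\big)>\tfrac12\big\}.
\]
In both cases $\Pr(B',f_i(X)>\tau_i\mid Z_i)\le\eps$. Since $P_i(R)\le\eps$ always, Tonelli's theorem gives $P_i(D_i)\le2\eps$, and so $\Pr(X\in D_i)\le2\eps$. Thus the event
\[
B''=B'\cap\{f_i(X)\le\tau_i\text{ and }X\notin D_i\text{ for all }i\}
\]
satisfies $\Pr(B'\setminus B'')\le3n\eps$.

\emph{Step 2: large top heights are rare.} We claim that, for every fixed $y\in\Omega$ and $t>0$,
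\begin{equation}\label{e:weak}
Q_i\{y\notin D_i,\ \tau_i\ge t\}\lesssim A\,p_C(y)/t .
\end{equation}
Put $a_j=n^{1/q}f_j(y)$. This is a function of $Z_j$ with $\E a_j\lesssim p_C(y)$, and $F(y)\le\max_ja_j$. Apply Proposition \ref{p:slab} to sensor $j$ and integrate over $u\in[0,a_j]$ to get
\[
\E\big[\ind_B\,|I_j|\,\ind\{F(X)\le a_j\}\big]\lesssim\eps\,p_C(y).
\]
For $j\ne i$, condition (i) gives $|I_j|\ge v_j/A\ge t/A$ on $B'\cap\{f_i(X)\ge t\}$. Hence
\begin{equation}\label{e:boost}
\Pr\big(B',\ f_i(X)\ge t,\ F(X)\le a_j\big)\lesssim A\eps\,p_C(y)/t\qquad(j\ne i).
\end{equation}
Let $\mathcal Z$ be the set of reports $z_i$ with $y\notin D_i$, $\tau_i\ge t$ and $a_i<t$. Given such a report, the event $B'\cap\{f_i(X)\ge t,\ y\notin R\}$ has probability at least $\eps/2$, by the definitions of $\tau_i$ and $D_i$. On this event
\[
a_i<t\le F(X)\le F(y)\le\max_ja_j ,
\]
so one of the events in \eqref{e:boost} occurs. Therefore $\frac\eps2Q_i(\mathcal Z)\lesssim A\eps\,p_C(y)/t$. Markov's inequality gives $Q_i\{a_i\ge t\}\lesssim p_C(y)/t$, and \eqref{e:weak} follows.

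\emph{Step 3: misses far below the top heights.} Fix $i$, let $a\ge0$ be any function of $Z_i$, and put
\[
B_i(a)=B''\cap\{F(X)\le a,\text{ and }\tau_j\ge A^2a\text{ for all }j\ne i\}.
\]
We claim that $\Pr(B_i(a))\lesssim\eps$. With $N_u$ as in \eqref{e:key}, let $\ell(y)=\int_0^a\ind_{N_u}(y)\,du$. Then $\int\ell\,dP_i\le2\eps a$. For $j\ne i$ put
\[
\psi_j(y)=\frac{A\,\ell(y)}{f_j(y)}\,\ind\{y\notin D_j,\ \tau_j\ge A^2a\},
\]
with $\psi_j(y)=0$ where $f_j(y)=0$. If $a=0$, then $\psi_j=0$. Otherwise, using $L_j\le f_j/p_C$ and then \eqref{e:weak} for sensor $j$,
\begin{equation}\label{e:psi}
\E[\psi_j(X)\mid Z_i]\le A\int\frac{\ell(y)}{p_C(y)}\,Q_j\{y\notin D_j,\ \tau_j\ge A^2a\}\,dP_i(y)\lesssim\eps .
\end{equation}

On $B_i(a)$ we have $I_i\subseteq[0,a]$, and (i) gives $1/|I_i|\le A/f_j(X)$ for every $j\ne i$. Average \eqref{e:key} over $u\in I_i$. The average of $\ind_{N_u}(X)$ is at most $\ell(X)/|I_i|\le\psi_j(X)$, for any $j\ne i$. The average of $P_i(N_u\cap Y_j)$ is at most
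\[
P_i(Y_j\cap D_j)+\frac{A}{f_j(X)}\int_{Y_j\setminus D_j}\ell\,dP_i
\le\int_{Y_j}\frac{f_j(y)}{f_j(X)}\big(c^{-1}\ind_{D_j}+\psi_j\big)(y)\,dP_i(y).
\]
Thus $1\le\sum_{j\ne i}T_{ij}(c^{-1}\ind_{D_j}+\psi_j)$ on $B_i(a)$. The $j$th function in this sum depends on the data only through $(Z_i,Z_j)$. Proposition \ref{p:ex} and \eqref{e:psi} now give
\[
\Pr(B_i(a))\lesssim\sum_{j\ne i}\big(\Pr(X\in D_j)+\E\,\psi_j(X)\big)\lesssim\eps .
\]

\emph{Step 4: the remaining misses.} By Step 3, the $2n$ events $B_i(\tau_i/A^2)$ and $B_i(A\tau_i)$ have total probability $\lesssim\eps$. Consider an outcome of $B''$ that lies in none of them. We show that
\begin{equation}\label{e:pierce}
\Lambda^{-k}\tau_l\in I_l\quad\text{for some $l$ and some integer }0\le k\le\lceil6\log A/\log\Lambda\rceil .
\end{equation}
Let $i$ minimize $\tau_i$. Since the outcome is not in $B_i(\tau_i/A^2)$, we have $\tau_i<A^2F(X)$. Since it is not in $B_i(A\tau_i)$, either $F(X)>A\tau_i$, or $\tau_j<A^3\tau_i$ for some $j\ne i$.

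In the first case $f_i(X)\le\tau_i\le F(X)/A\le h_i$, so \eqref{e:pierce} holds with $k=0$. In the second case, (ii) lets us choose $l\in\{i,j\}$ with $h_l\ge\Lambda f_l(X)$. We have $\tau_l\le A^5F(X)\le A^6h_l$. So the least integer $k\ge0$ with $\Lambda^{-k}\tau_l\le h_l$ is in the stated range. If $k=0$, then $\tau_l\ge f_l(X)$ by the definition of $B''$. If $k\ge1$, then $\Lambda^{-k}\tau_l>h_l/\Lambda\ge f_l(X)$. This proves \eqref{e:pierce}.

For each pair $(l,k)$, the number $\Lambda^{-k}\tau_l$ is a function of $Z_l$. Proposition \ref{p:slab} gives $\Pr(B,\ \Lambda^{-k}\tau_l\in I_l)\lesssim\eps$. Summing over the pairs completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $0<q<\infty$. There is a constant $K$, depending only on $n$, $q$ and the weights, such that in every dimension, for every model and every $\alpha\in(0,1)$,
\[
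\Pr\big(X\notin M_f(\alpha)\big)\le
\begin{cases}
K(1-\alpha), & 0<q\le1,\\[2pt]
K(1-\alpha)\log\log\dfrac{16}{1-\alpha}, & 1<q<\infty .
\end{cases}
\]
\end{theorem}
\begin{proof}
Let $i^*$ maximize $f_i(X)$. For $i\ne i^*$ we have $v_i\ge f_i(X)$. So condition (ii) of Proposition \ref{p:class} always holds with $\Lambda=(3/2)^{1/q}$.

Suppose $q\le1$. Then $s\mapsto s^{1/q}$ is superadditive, so $h_i\ge f_i(X)+2^{-1/q}v_i$. Proposition \ref{p:class} applies with $B'=B$ and $A=2^{1/q}$, and gives $\Pr(B)\lesssim\eps\lesssim1-\alpha$.

Now suppose $q>1$. We may assume $\eps<1/4$. Put $\delta=v_{i^*}/F(X)$, so that $v_i\ge\delta F(X)$ for every $i$. The mean value theorem gives
\[
\tfrac12v_i^q=h_i^q-f_i(X)^q\le qF(X)^{q-1}|I_i|,\qquad\text{so}\qquad |I_i|\ge\frac{\delta^{q-1}}{2q}\,v_i .
\]
Proposition \ref{p:class} with $A=2q\,4^{q-1}$ therefore gives $\Pr(B,\ \delta>1/4)\lesssim\eps$.

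For $i\ne i^*$ we also have $f_i(X)\le\delta F(X)$ and $h_i\ge F(X)/2$. Let $\theta=2^{-2^r}$ with $r\ge1$ an integer. On $B\cap\{\theta^2<\delta\le\theta\}$, Proposition \ref{p:class} applies with
\[
A=2q\,\theta^{-2(q-1)},\qquad\Lambda=1/(2\theta)\ge\theta^{-1/2}.
\]
Here $\log A/\log\Lambda\lesssim1$, so each of these events has probability $\lesssim\eps$. At most $\log_2\log_2(1/\eps)$ of them cover $B\cap\{\eps<\delta\le1/4\}$.

It remains to bound $\Pr(B,\ \delta\le\eps)$. Let $W_i=M_i(1-\eps)$, chosen as a function of $Z_i$. Since $P_i(M_f(\alpha))\ge1-\eps$, we have $\lambda(W_i)\le\lambda(M_f(\alpha))$. On $B$, \eqref{e:R} gives $F(X)\lambda(M_f(\alpha))\le\int F\le n\kappa$. If also $\delta\le\eps$, then every $i\ne i^*$ satisfies
\[
p_i(X)\le\eps F(X)\le n\kappa\eps/\lambda(W_i).
\]
For each fixed $i$, the set $\{p_i\le n\kappa\eps/\lambda(W_i)\}$ has $P_i$-mass at most $n\kappa\eps$ inside $W_i$ and at most $\eps$ outside it. Hence $\Pr(B,\ \delta\le\eps)\lesssim\eps$. Adding the three ranges of $\delta$ and using $1-\alpha\le\eps\lesssim1-\alpha$ proves the theorem.
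\end{proof}

\subsection{The Log-Linear Pool and the Other Orders}\label{ss:neg}
The range of orders in Theorem \ref{t:main} cannot be enlarged. The following result is proved in the Appendix.

\begin{theorem}\label{t:neg}
Let $m\ge1$, $n\ge2$ and $\alpha\in(0,1)$, with any positive weights. Then $\Delta_q(\alpha)=1$ for $-\infty\le q\le0$, and $\Delta_\infty(\alpha)\ge(1-1/n)^n\ge1/4$. Both statements remain true if the supremum is restricted to models in which $p_C$ is positive on $\mathbb{R}^m$ and every likelihood is positive, integrable and vanishes at infinity.
\end{theorem}

The output of the maximum rule is within a constant factor of the linear pool at every point. So Theorem \ref{t:main} cannot be deduced from the fact that $p_f$ dominates a multiple of each input.

\subsection{A Fusion Rule with a Guaranteed Threshold}\label{ss:wide}
Fix $0<q<\infty$ and $\gamma\in(0,1)$. For $k\ge1$, choose $\alpha_k<1$ so that the bound of Theorem \ref{t:main} at $\alpha_k$ is at most $\gamma4^{-k-1}$. These levels do not depend on the model. Put $S_1=M_f(\alpha_1)$. Let $S_{k+1}$ be $S_k\cup M_f(\alpha_{k+1})$, enlarged if necessary by a ball about the origin until its volume is $2\lambda(S_k)$. Define the widened PDF
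\[
p_w=\sum_{k\ge1}2^{-k}\,\frac{\ind_{S_k}}{\lambda(S_k)} ,
\]
which is computed from $p_f$ alone.

\begin{proposition}\label{p:wide}
In every model, $p_w$ is almost surely weakly conservative w.r.t.\ $p_t$. With probability at least $1-\gamma$, it is so with $\alpha'=0$.
\end{proposition}
\begin{proof}
Let $\beta_k=P_w(S_k)$. Since the volumes at least double, $2^{-k-1}\le1-\beta_k\le2^{-k}$. If $\beta_k\le\alpha<\beta_{k+1}$, then $M_w(\alpha)$ contains $S_k$ up to a null set, and $1-\alpha>2^{-k-2}$. So \eqref{e:wc} holds for $p_w$ at all these levels provided that
\[
1-P_t(S_k)\le2^{-k-2}.
\]
By Theorem \ref{t:main} and Markov's inequality, this condition fails with probability at most $\gamma2^{-k}$. Almost surely it holds for all large $k$, and with probability at least $1-\gamma$ it holds for all $k$.

In the latter case, consider also $\alpha<\beta_1$. The PDF $p_w$ is constant and maximal on $S_1$, so every subset of $S_1$ of relative volume $\alpha/\beta_1$ is an MV set. One on which $p_t$ is largest has $P_t$-mass at least $(\alpha/\beta_1)P_t(S_1)$. This is at least $\alpha$, because $P_t(S_1)\ge7/8>\beta_1$. Proposition \ref{p:red} gives both statements.
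\end{proof}

The freedom to choose among MV sets is used only at levels below $\beta_1\le3/4$. The same widening could be applied to a single input; Theorem \ref{t:main} is what allows it to be applied to the fused PDF.

\section{Conclusion}\label{s:conc}
We have determined which power mean rules have MV sets with a miss probability that tends to zero uniformly over priors and likelihoods: exactly those of finite positive order. For the linear pool, the miss probability is within a constant factor of its nominal value at every level. The log-linear pool can miss the state with probability arbitrarily near one at any fixed level, even in models where it is weakly conservative.

Two questions remain open. First, we do not know whether the factor $\log\log(16/(1-\alpha))$ is needed for $1<q<\infty$. Second, our constant $K$ is not optimized and grows at least factorially in $n$. Example \ref{ex:flat} gives the constant $2$ in a special case, and a comparably small constant for general models would be useful in practice.

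\appendix
\section{Proof of Theorem \ref{t:neg}}
\begin{proof}
Let $U=P_f\{y:p_f(y)\le p_f(X)\}$. If $X\in M_f(\alpha)$, the set defining $U$ contains the complement of $M_f(\alpha)$, so $U\ge1-\alpha$. It is therefore enough to bound $\Pr(U<1-\alpha)$ from below. In both constructions, $p_C$ is constant on each of finitely many disjoint bounded cells in $\mathbb{R}^m$ and zero elsewhere. We fix a small $\beta\in(0,1)$ and take a large integer $d$.

\emph{Orders $q\le0$.} Take $d^n$ cells indexed by $\{1,\dots,d\}^n$, each of volume $d^{-n}$ and mass $(1-\beta)d^{-n}$. Add a cell $S$ of volume $\beta/d$ and mass $\beta$. Sensor $i$ reports the $i$th index of the cell containing $X$, or a uniformly random index if $X\in S$.

Then $p_i$ equals $d$ on $S$, equals $(1-\beta)d$ on the cells that match report $i$, and is zero elsewhere. So $\mathcal M_q(p_1,\dots,p_n)$ equals $d$ on $S$, equals $(1-\beta)d$ on the one cell that matches all the reports, and is zero elsewhere. When $X\notin S$, we get $U\le d^{1-n}/\beta$, which is less than $1-\alpha$ for large $d$. Hence $\Delta_q(\alpha)\ge1-\beta$, and we let $\beta\to0$.

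\emph{Order $q=\infty$.} Take a cell of unit volume for each word of length $0\le k<d$ over the alphabet $\{1,\dots,n\}$. Reports are words $z$ of length $d$. Put
\[
\rho_i(k,z)=\begin{cases}1+2\beta&\text{if letter $k+1$ of $z$ is $i$,}\\ 1+\beta k/d&\text{otherwise.}\end{cases}
\]
For a word $x$ of length $k$, let $s(x)$ be the sum of $\rho_i(k,z)$ over the words $z$ that extend $x$. It does not depend on $i$. Let $p_C\propto s$. In state $x$, sensor $i$ reports an extension $z$ with probability $\rho_i(k,z)/s(x)$. Then $p_i$ is supported on the prefixes of $Z_i$. It gives the prefix of length $k$ the mass $\rho_i(k,Z_i)/H_i$, where $H_i=\sum_{k<d}\rho_i(k,Z_i)$.

For a uniformly random word, $H_i$ is a sum of $d$ independent bounded terms, and its mean $H\ge d$ does not depend on $i$. The law of $Z_i$ has density $H_i/H\le1+2\beta$ w.r.t.\ the uniform law. By Chebyshev's inequality, the event
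\[
E_1=\{|H_i/H-1|\le d^{-1/3}\text{ for all }i\}
\]
has probability tending to $1$. Let $k$ be the length of the word containing $X$. Let $E_2$ be the event that, for every $i$, letter $k+1$ of $Z_i$ differs from $i$. By conditional independence, $\Pr(E_2)\ge((n-1)/(n+2\beta))^n$.

On $E_1\cap E_2$, up to errors $O(d^{-1/3})$, the function $H\max_ip_i$
\begin{itemize}
\item equals $1+\beta k/d$ at $X$;
\item equals $1+2\beta$ on each proper prefix of $X$, since the next letter is the same in all reports and names one of the sensors;
\item is at least $1+\beta k'/d$ on every prefix of a report with length $k'\ge k$.
\end{itemize}
It is zero on all other cells. So $\{0<p_f\le p_f(X)\}$ consists of $O(d^{2/3})$ cells, with constants depending on $n$ and $\beta$. Each has $P_f$-mass $O(1/d)$, because $\eta_f\ge1$. Thus $U=O(d^{-1/3})$ on $E_1\cap E_2$. Letting $d\to\infty$ and then $\beta\to0$ gives $\Delta_\infty(\alpha)\ge(1-1/n)^n$.

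\emph{Positive integrable likelihoods.} Fix either finite model and $\sigma\in(0,1)$. Replace $p_C$ by $(1-\sigma)p_C+\sigma\varphi$, where $\varphi$ is the standard Gaussian PDF. Independently replace each report by a uniformly random one with probability $\sigma$, and always do so if $X$ lies in no cell. Let sensor $i$ also observe $\sigma X+\xi_i$, with independent standard Gaussian noise $\xi_i$. The new model satisfies the stated restrictions.

Couple the two models so that their states and discrete reports agree except with probability at most $(n+1)\sigma$. Fix a state and reports from the original model, and fix the noises. The new likelihood factor $\varphi(\sigma(X-x)+\xi_i)$ is bounded and tends to a positive constant as $\sigma\to0$. The mean $\mathcal M_q$ is continuous on $[0,\infty)^n$ and bounded by the sum of its arguments. By dominated convergence, the new fused PDF tends to $p_f$ pointwise and in $L^1$. The new value $U_\sigma$ of $U$ therefore satisfies $\limsup_{\sigma\to0}U_\sigma\le U$. Fatou's lemma gives
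\[
\liminf_{\sigma\to0}\Pr(U_\sigma<1-\alpha)\ge\Pr(U<1-\alpha),
\]
which proves the last statement of the theorem.
\end{proof}

\end{document}
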